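\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}

\title{Multimodal Co-Training under Unbounded Distribution Shift:\\ Optimal Rates without New Labels and a Sharp Threshold at $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a generalization bound for co-training with two conditionally independent views when the data distribution keeps changing. The learner receives $O(\ln(1/\delta))$ labels at the start and only unlabeled data afterwards. Inputs, labeling rules and class proportions may all change. We show that errors do not accumulate, however large the total shift, provided that the views are accurate enough, enough unlabeled data arrive, and each single shift stays below $1/\sqrt2$ in total variation. The constant $1/\sqrt2$ is sharp. Whenever the rarer class outweighs the noise, the risk exceeds that of the best classifier on a prescribed view by a term that depends only on the unlabeled data. We prove that this term is minimax optimal, including its logarithms. With $N_U$ unlabeled examples and shift $\Delta$ per round, the initial labels last for $\exp(\Theta(N_U/\Delta))$ rounds. In the stationary case, the result replaces the term $\sqrt{d\ln(N_L/d)/N_L}$ in the bound of Pan and Woodard, where $N_L$ counts labels, by $d\ln(e+N_U/d)/N_U$.
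\end{abstract}

\section{Introduction}
A deployed classifier usually sees labels once and unlabeled data from then on, while its environment continues to change. With a single modality, little can be guaranteed in this situation. A decision threshold on $[0,1]$ can move by $\Delta$ per round while the inputs remain uniform. No unlabeled sample reveals the movement, and after $T$ rounds the error is of order $\min\{T\Delta,1\}$.

Pan and Woodard~\cite{pw} propose multimodal co-training as a response to label scarcity and distribution shift. They assume two sufficient, conditionally independent views, better-than-random initial classifiers, and reliable pseudo-labels. Their main result is the bound
\begin{equation}\label{eq:pw}
R(h)\le \hat R_{N_L}(h)+C_1\sqrt{\frac{d\ln(N_L/d)+\ln(1/\delta)}{N_L}}-\Gamma+C_2\sqrt{\frac{\ln(1/\delta)}{N_L+N_U}},
\end{equation}
for $N_L$ labeled and $N_U$ unlabeled examples and a class of complexity $d$. The benefit $\Gamma\ge0$ is described only through monotonicity properties. The explicit part of~\eqref{eq:pw} therefore still needs more than $d$ labels. The bound also concerns one fixed distribution.

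This paper moves the complexity term to the unlabeled data, improves it to a fast rate, and extends the guarantee to a sequence of distributions of which only the first is labeled. It also determines how large the shifts and how long the sequence can be.

\subsection{Contributions}
\textbf{Tracking guarantee:} We give a co-training algorithm that follows the labels through shifts of any size below $1/\sqrt2\approx0.707$. It is not told the shift sizes, the noise level or the class proportions. At $1/\sqrt2$, one shift defeats every learner, even with noiseless views and unlimited data.

\textbf{Generalization bound:} Suppose each round brings $N_U$ unlabeled examples and a shift of at most $\Delta$. Under the conditions of Theorem~\ref{thm:main}, and with a large enough initial unlabeled sample, the excess risk in all $T$ rounds is at most a constant times
\begin{equation}\label{eq:Psi}
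\Psi=\min_{w\in\{1,\dots,T\}}\left\{\frac{d\ln(e+wN_U/d)+\ln((T+1)/\delta)}{wN_U}+(w-1)\Delta\right\}.
\end{equation}
No square-root term appears, although the views are noisy and the classes need not contain the Bayes rules.

\textbf{Optimality:} For every fixed positive noise level, no learner improves on $\Psi$ by more than a constant factor in the worst case. Moreover, every learner can be forced to near-chance accuracy after $\exp(O(N_U/\Delta))$ rounds, which matches the horizon of our algorithm up to the constant in the exponent.

\textbf{Data-efficient learning:} The algorithm needs only $8\ln(2/\delta)$ labels in total. Initial classifier quality and pseudo-label reliability are proved rather than assumed. A departure of size $\eta$ from conditional independence costs $O(\eta)$.

\subsection{Related Work}
Co-training under conditional independence originates with Blum and Mitchell~\cite{bm}. Dasgupta, Littman and McAllester~\cite{dlm} bound error by disagreement. Balcan and Blum~\cite{bb} show that in the noiseless case unlabeled data determine the target up to a sign, so that one label can suffice. Lang, Vijayaraghavan and Sontag~\cite{lvs} obtain a square-root rate for the balanced error from a conditionally independent pseudo-labeler. These results are stationary.

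The closest work on shifting data assumes a predictor that stays valid. Eastwood et al.~\cite{eastwood} use a view whose relation to the label is invariant. Mazzetto et al.~\cite{mesub} estimate the drifting accuracies of at least three given labelers, each assumed better than random at all times. In our setting, a classifier that is perfect now may later be always wrong, in both views. The sign must be carried from round to round by unlabeled data, and this is the source of both the threshold and the finite horizon.

Gradual domain adaptation uses the same sampling protocol with one view and Wasserstein shifts. The bound of Kumar, Ma and Liang~\cite{kml} grows exponentially in $T$, and that of Wang, Li and Zhao~\cite{wlz} grows linearly. Saberi et al.~\cite{saberi} remove the growth under a compatibility condition, which they study for Gaussian mixtures and expandable distributions. These geometric assumptions are incomparable with ours, which allow arbitrary VC classes. Appendix~\ref{app:related} lists the techniques that we borrow.

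\section{Preliminary and Problem Formulation}
\subsection{Notation and Definitions}
Labels lie in $\{-1,+1\}$ and the loss is the zero-one loss. Round $t$ has a distribution $P_t$ of pairs $(X,Y)$. We write
\[
R_t(h)=P_t(h(X)\ne Y),\qquad \pi_t=\min_y P_t(Y=y).
\]
Total variation is $\TV(P,P')=\sup_E|P(E)-P'(E)|$. Classifiers are treated as random variables, so $P(f=g=Y)$ means $P(f(X)=g(X)=Y)$. We make the usual measurability assumptions.

\subsection{The Multimodal Learning Setting}
An input is $X=(X^{(1)},X^{(2)})$, and $\cH^{(v)}$ is a class of classifiers that read only view $v$. Call a tuple $u=(u_1,\dots,u_4)$ of members of $\cH^{(1)}\cup\cH^{(2)}$ a \emph{probe}. Let $\cA$ consist of the sets $\{x:u(x)\in S\}$, where $u$ is a probe and $S\subseteq\{\pm1\}^4$. We use two pseudometrics:
\begin{align*}
D(P,P')&=\sup_u\TV\bigl(\mathrm{law}_P(u(X),Y),\ \mathrm{law}_{P'}(u(X),Y)\bigr),\\
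\rho(P,Q)&=\sup_{A\in\cA}\bigl|\sqrt{P(A)}-\sqrt{Q(A)}\bigr|.
\end{align*}
The second depends only on input marginals, and $\rho^2\le D\le\TV$. Our upper bounds measure shifts by $D$ and our lower bounds measure them by $\TV$, so each holds for both measures.

\subsection{Problem Formulation}
An unknown sequence $(P_t)_{0\le t\le T}$ is fixed in advance. In round $0$ the learner receives $N_L$ labeled examples from $P_0$. In every round $t\ge0$ it receives $N_t\ge1$ unlabeled examples from $P_t$ and outputs a classifier $\hat h_t$, which may read both views. All examples are independent. The benchmark is the best current classifier on a view chosen in advance, which we call view 1:
\[
R_t^*=\inf_{h\in\cH^{(1)}}R_t(h).
\]

Let $\hat P_{t,n}$ be the empirical distribution of the $n$ most recent unlabeled examples at the end of round $t$. Let $b_t(n)$ be the maximum of $D(P_s,P_t)$ over the rounds $s$ that supplied them. For $\delta\in(0,1)$, define
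\begin{equation}\label{eq:r}
\varphi_t(n)=\frac{d\ln(e+n/d)+\ln((t+1)/\delta)}{n},\qquad
r_t=\min_{1\le n\le N_0+\dots+N_t}\{\varphi_t(n)+b_t(n)\},
\end{equation}
where $d\ge1$ bounds the VC dimensions of both classes. Thus $r_t$ is the best balance between sampling error and recent drift. It never exceeds $\varphi_t(N_t)$.

\subsection{Proposed Algorithm}
Algorithm~\ref{alg} learns a new pair of agreeing classifiers in every round. It scores a pair by
\[
J_Q(f,g)=\sqrt{\min_yQ(f=g=y)}-\sqrt{Q(f\ne g)},
\]
which rewards agreement on both labels. The previous pair is used only to choose a sign, so its errors are not inherited. For an old pair $(f,g)$ with distribution $Q$ and a new pair $(f',g')$ with distribution $Q'$, the sign $\sigma$ is scored by the overlap
\begin{equation}\label{eq:O}
O(\sigma)=\sum_{y=\pm1}\min\bigl\{Q(f=g=\sigma f'=\sigma g'=y),\ Q'(f=g=\sigma f'=\sigma g'=y)\bigr\}.
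\end{equation}
Ties are broken by a fixed rule. All optima exist because the empirical objectives take finitely many values.

\begin{algorithm}[ht]
\caption{Multimodal Co-Training under Shift}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Classes $\cH^{(1)},\cH^{(2)}$; dimension bound $d$; confidence $\delta$
\FOR{$t=0,1,\dots$}
\STATE \textbf{Window.} Set $Q_t=\hat P_{t,n}$ for the largest $n$ such that $\rho(\hat P_{t,n},\hat P_{t,m})\le36\sqrt{\varphi_t(m)}$ for all $m\le n$.
\STATE \textbf{Agreement.} Choose $(f',g')\in\cH^{(1)}\times\cH^{(2)}$ maximizing $J_{Q_t}$.
\STATE \textbf{Sign.} If $t=0$, choose $\sigma\in\{\pm1\}$ minimizing the error of $\sigma g'$ on the labeled sample. Otherwise maximize~\eqref{eq:O} with $(f,g,Q,Q')=(f_{t-1},g_{t-1},Q_{t-1},Q_t)$. Set $(f_t,g_t)=(\sigma f',\sigma g')$.
\STATE \textbf{Fusion.} Choose $h_1,h_2\in\cH^{(1)}$ minimizing $Q_t(h_1\ne g_t)+Q_t(h_2\ne g_t)-\frac12Q_t(h_1\ne h_2)$.
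\STATE Output the majority vote $\hat h_t=\mathrm{maj}(h_1,h_2,g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We first show that the pairs $(f_t,g_t)$ stay accurate. We then derive the generalization bound and show that it is optimal. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}
\begin{assumption}[Two Sufficient, Independent Views]\label{a:views}
There is $\epsilon\ge0$ such that, under every $P_t$:
\begin{enumerate}[(i)]
\item each of $\cH^{(1)}$ and $\cH^{(2)}$ contains a classifier of risk at most $\epsilon$;
\item $X^{(1)}$ and $X^{(2)}$ are independent given $Y$.
\end{enumerate}
\end{assumption}

This is the structural assumption of~\cite{pw}, with $\epsilon=\epsilon_{\mathrm{suff}}$, imposed in each round. The good classifiers may change with $t$.

\begin{assumption}[Bounded Complexity]\label{a:vc}
Both classes have VC dimension at most $d$.
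\end{assumption}

\begin{assumption}[Shift Size and Sample Sizes]\label{a:shift}
For some $\gamma\in(0,1/\sqrt2]$ and all rounds,
\[
D(P_{t-1},P_t)\le\frac1{\sqrt2}-\gamma,\qquad \epsilon\le c\gamma,\qquad r_t\le c\gamma^2,\qquad N_L\ge8\ln\frac2\delta,
\]
where $c>0$ is a sufficiently small universal constant.
\end{assumption}

For shifts of size at most $0.7$, say, this asks only that $\epsilon$ and $r_t$ be below absolute constants. Nothing restricts the distance between $P_0$ and $P_t$, and $T=\infty$ is allowed.

\subsection{Tracking by Multimodal Co-Training}
Three lemmas describe the first three steps of the algorithm.

\begin{lemma}[Adaptive Window]\label{lem:window}
Under Assumption~\ref{a:vc}, with probability at least $1-\delta/2$, we have $\rho(Q_t,P_t)\le54\sqrt{r_t}$ for all $t$.
\end{lemma}

\begin{lemma}[Agreement Determines the Label up to Sign]\label{lem:agree}
Let $P$ satisfy Assumption~\ref{a:views} and let $\rho(P,Q)\le\rho$. If $(f,g)$ maximizes $J_Q$ over $\cH^{(1)}\times\cH^{(2)}$, then for some sign $\sigma$,
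\[
P(\sigma f=\sigma g=Y)\ge1-420(\epsilon+\rho^2).
\]
\end{lemma}

The square roots in $J_Q$ make this bound uniform in the class proportions. A class may therefore disappear and later return. The next lemma shows when the remaining sign can be recovered.

\begin{lemma}[Sign Transfer]\label{lem:sign}
Let $P,P'$ have conditionally independent views, with $D(P,P')\le1/\sqrt2-\gamma$. Let $f,f'\in\pm\cH^{(1)}$ and $g,g'\in\pm\cH^{(2)}$ satisfy
\[
P(f=g=Y)\ge1-\alpha,\qquad P'(f'=g'=Y)\ge1-\alpha .
\]
If $\rho(P,Q)\le\rho$, $\rho(P',Q')\le\rho$ and $4\alpha+8\rho<\gamma$, then $O(+1)>O(-1)$.
\end{lemma}

In the noiseless case, $P'$ and its label-reversed copy are at distance $1$. The triangle inequality alone would thus identify the sign only for shifts below $1/2$. The product structure of the classes supplies a quadratic constraint that raises this limit to $1/\sqrt2$.

\begin{theorem}[Co-Training Tracks the Labels]\label{thm:track}
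Put $\rho_t=54\sqrt{r_t}$. Under Assumptions~\ref{a:views}--\ref{a:shift}, with probability at least $1-\delta$, every round satisfies $\rho(Q_t,P_t)\le\rho_t$ and
\[
P_t(f_t=g_t=Y)\ge1-420(\epsilon+\rho_t^2).
\]
\end{theorem}

\subsection{Generalization Bound for Multimodal Co-Training}
Theorem~\ref{thm:track} loses a constant factor on the noise level. The fusion step removes it.

\begin{proposition}[Benefit of the Second View]\label{prop:fuse}
Let $P$ have conditionally independent views and risk $R$. Let $\rho(P,Q)\le\rho$ and $g\in\pm\cH^{(2)}$. Let $\hat h$ be the majority vote produced by the fusion step from $Q$ and $g$. Then
\[
R(\hat h)\le\inf_{h\in\cH^{(1)}}R(h)+21\rho^2+4R(g).
\]
If $P(g\ne Y\mid Y=y)\le1/16$ for both $y$, the term $4R(g)$ can be deleted.
\end{proposition}

The pseudo-labels $g$ distort the comparison of two view-1 classifiers by an amount proportional to their disagreement. The vote defers to $g$ exactly where $h_1$ and $h_2$ disagree, and by independence $g$ is accurate there. This gain pays for the bias of the pseudo-labels and for the square-root part of the sampling error.

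\begin{theorem}[Generalization Bound]\label{thm:main}
There is a universal constant $C$ such that, under Assumptions~\ref{a:views}--\ref{a:shift}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies in all rounds simultaneously
\begin{equation}\label{eq:main}
R_t(\hat h_t)\le
\underbrace{R_t^*}_{\text{best current risk}}
+\underbrace{C\,r_t}_{\text{unlabeled data and recent drift}}
+\underbrace{C\epsilon\,\ind\{\pi_t<C\epsilon\}}_{\text{rare class}} .
\end{equation}
\end{theorem}

The last term is absent in every round in which the rarer class outweighs the noise by the factor $C$. In those rounds $R_t(\hat h_t)\le\epsilon+Cr_t$. Table~\ref{tab} compares the result with earlier guarantees.

\begin{table}[ht]
\centering\small
\caption{Comparison of guarantees, with logarithms suppressed. Assumptions and benchmarks differ between rows.}\label{tab}
\begin{tabularx}{\textwidth}{lXXl}
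\toprule
Bound & Setting & Labels & Estimation and shift terms\\
\midrule
This work & Two views, shifting & $O(\ln(1/\delta))$, once & $d/N_U+\sqrt{d\Delta/N_U}$\\
\cite{pw} & Two views, stationary & $N_L\gtrsim d$ & $\sqrt{d/N_L}-\Gamma$\\
\cite{wlz} & One view, Wasserstein shifts & First round & $T\Delta+T/\sqrt{N_U}$\\
\cite{barve,long} & One view, one example per round & Every example & $(d\Delta)^{1/3}$\\
\bottomrule
\end{tabularx}
\end{table}

\begin{corollary}[Stationary Data]\label{cor:static}
Let $T=0$ and $N_0=N_U$. Suppose Assumptions~\ref{a:views} and~\ref{a:vc} hold, $\epsilon\le c/2$ and $N_L\ge8\ln(2/\delta)$. With probability at least $1-2\delta$, both of the following hold, where $\hat R_{N_L}$ is the error on the labeled sample:
\begin{align*}
R_0(\hat h_0)&\le R_0^*+C\,\frac{d\ln(e+N_U/d)+\ln(1/\delta)}{N_U}+C\epsilon\ind\{\pi_0<C\epsilon\},\\
R_0(\hat h_0)&\le\hat R_{N_L}(\hat h_0)+\sqrt{\frac{\ln(2/\delta)}{2N_L}} .
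\end{align*}
\end{corollary}

The second inequality has the form of~\eqref{eq:pw} with an explicit benefit: the dependence on $d$ is cancelled entirely. The first shows that the classifier so certified is also accurate. A valid benefit term must depend on the sample sizes themselves, and not only on their ratio as $\Gamma$ does in~\cite{pw}. Indeed, for noiseless views and singleton classes, letting $N_L=N_U\to\infty$ in~\eqref{eq:pw} forces $\Gamma=0$ at perfect agreement.

\begin{corollary}[Effect of Unlabeled Sample Size and Shift]\label{cor:rate}
Let $1\le T<\infty$ and $\Delta>0$. Suppose $N_t=N_U$ and $D(P_{t-1},P_t)\le\Delta$ for $t\ge1$.
\begin{enumerate}[(i)]
\item If $w$ attains the minimum in~\eqref{eq:Psi}, then $r_t\le\Psi$ for all $t\ge w$. If $N_0\ge wN_U$, this holds for all $t\ge0$.
\item There is $c_\gamma>0$, depending only on $\gamma$, such that $r_t\le c\gamma^2$ for all $t$ whenever
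\[
d+\ln((T+1)/\delta)\le c_\gamma\min\{N_0,\ N_U/\Delta\}.
\]
\end{enumerate}
\end{corollary}

For example, let $N_U=1$, $d\Delta\le1/2$ and $T\ge1/\Delta$, with $T/\delta$ polynomial in $1/\Delta$. The choice $w=\lceil\sqrt{d\ln(1/(d\Delta))/\Delta}\,\rceil$ gives
\[
\Psi=O\Bigl(\sqrt{d\Delta\ln(1/(d\Delta))}\Bigr).
\]
With one view and a label on every example, the optimal agnostic rate is $(d\Delta)^{1/3}$~\cite{barve,long}. An independent second view thus yields a better exponent than the labels do.

\begin{corollary}[Effect of View Dependence]\label{cor:dep}
Replace Assumption~\ref{a:views}(ii) by the condition that each $P_t$ is within total variation $\eta\le c\gamma^2$ of a distribution with conditionally independent views. After adjusting the universal constants, Theorem~\ref{thm:main} holds with $C\eta$ added to~\eqref{eq:main}.
\end{corollary}

\subsection{Optimality of the Bound}
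The following lower bounds hold for all learners, including randomized learners that know $P_0$ exactly. They therefore hold for every $N_L$ and $N_0$. Each later round supplies $N_U$ unlabeled examples.

\begin{theorem}[Optimal Rate]\label{thm:lower}
For every $\epsilon\in(0,1/4]$ there is $c_\epsilon>0$, and for every $d\ge1$ there are classes of VC dimension at most $d$, with the following property. Let $N_U\ge1$, $\Delta\in(0,1]$, $1/\Delta\le T<\infty$ and $\delta\le1/8$. For every learner, some sequence satisfying Assumption~\ref{a:views}, $\pi_t\ge1/4$ and $\TV(P_{t-1},P_t)\le\Delta$ has
\[
\Pr\Bigl(\max_{t\le T}\bigl[R_t(\hat h_t)-R_t^*\bigr]\ge c_\epsilon\min\{\Psi,1\}\Bigr)>\delta .
\]
\end{theorem}

Together with Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}, this identifies the minimax time-uniform excess risk as $\Theta(\Psi)$ for fixed small $\epsilon>0$, whenever those results apply. The match is simultaneous in $d$, $N_U$, $\Delta$, $T$ and $\delta$.

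\begin{theorem}[Sharp Threshold and Horizon]\label{thm:limits}
Each of the following holds for some classes of VC dimension at most $2$, with sequences that satisfy Assumption~\ref{a:views} with $\epsilon=0$ and have $\pi_t\ge1/7$.
\begin{enumerate}[(i)]
\item For every learner and every $N_U$, some pair with $\TV(P_0,P_1)=1/\sqrt2$ has $\mathbb E R_1(\hat h_1)\ge1/2$.
\item Let $\Delta\in(0,1]$ and $w=\lceil2/\Delta\rceil$. For every learner and finite $T$, some sequence with $\TV(P_{t-1},P_t)\le\Delta$ has
\[
\mathbb E R_T(\hat h_T)\ge\tfrac12\Bigl(1-\exp\bigl(-\lfloor T/w\rfloor\,2^{-wN_U}\bigr)\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) shows that the constant in Assumption~\ref{a:shift} cannot be raised. In part (ii), the expected risk exceeds $0.49$ once $T\ge4w2^{wN_U}$. The horizon $\exp(\Omega(N_U/\Delta))$ of Corollary~\ref{cor:rate}(ii) therefore has the right order in the exponent.

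The benchmark also cannot be strengthened to the better of the two views. Under $P_0$, let $X^{(1)}=X^{(2)}=Y$ be a uniform sign. Under $P_1$, let $X^{(2)}$ be the uniform sign $X^{(1)}$ flipped with probability $\epsilon$, and let either $Y=X^{(1)}$ or $Y=X^{(2)}$. Both options are conditionally independent, lie at distance $\epsilon$ from $P_0$, and have a perfect view. They generate the same unlabeled data, and the two risks of any classifier sum to at least $\epsilon$.

\section{Conclusion}
Two conditionally independent views determine an accurate classifier up to one sign, and unlabeled data can carry that sign across any shift smaller than $1/\sqrt2$. This gives a generalization bound in which labels are needed only once and errors do not accumulate. Its rate and shift threshold are optimal, as is the order of the exponent in its horizon.

\subsection{Limitation and Future Work}
The guarantees concern Algorithm~\ref{alg}, not the iterative procedure of~\cite{pw}, and they cover binary labels with the zero-one loss. The algorithm optimizes over the hypothesis classes and need not run in polynomial time. Apart from $1/\sqrt2$, the constants are not optimized, so the admissible noise level is small. The lower bound on the rate is a worst case over classes, and its constant depends on $\epsilon$. It remains open to find the exact shift threshold as a function of the noise level and the number of views.

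\appendix
\section{More Related Work}\label{app:related}
\subsection{Learning under Drift}
Measuring drift through the hypothesis class, as $D$ does, follows the discrepancy approach of~\cite{mm}. The window rule is Lepski's method~\cite{lepski}; rules of this kind were applied to unknown drift in~\cite{mu,mesub}. Lemma~\ref{lem:window} combines it with the relative deviation argument of~\cite{vc}. We include a proof because our examples are not identically distributed. The sparse class in Theorem~\ref{thm:lower} is of the type used by Massart and N\'ed\'elec~\cite{mn} to force a logarithm under bounded noise. Introducing a hard instance gradually is standard in lower bounds for drift~\cite{barve}.

\subsection{Agreement and Abstention}
Lemma~\ref{lem:agree} is a quantitative, noisy form of the observation in~\cite{bb} that agreeing classifiers on independent views are close to the label, its negation, or a constant. The fusion step adapts an idea of Bousquet and Zhivotovskiy~\cite{bz}, which builds on the aggregation methods of~\cite{audibert,mendelson}. They obtain fast rates from true labels by abstaining where two classifiers disagree. Here the second view replaces both the labels and the abstention, and Proposition~\ref{prop:fuse} shows that the resulting bias is absorbed.

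\section{Proof}\label{app:proofs}
Throughout, $\theta=1-1/\sqrt2=1/(2+\sqrt2)$. We use three elementary facts: $\varphi_t(n)$ decreases in $n$, $n\varphi_t(n)$ increases in $n$, and $d\ln(e+n/d)\ge\ln(e+n)\ge1$.

\subsection{Proof of Lemma~\ref{lem:window}}
\begin{proof}
\emph{Concentration.} Fix $t$ and $n$. For $A\in\cA$, let $S_A$ count the examples of the window that lie in $A$, and let $m_A=\mathbb ES_A$. Let $S'_A$ be the count in an independent copy of the window. Since $\operatorname{Var}S'_A\le m_A$, we have $\mathbb E(\sqrt{S'_A}-\sqrt{m_A})^2\le1$. Hence $|\sqrt{S'_A}-\sqrt{m_A}|\le\sqrt2$ with probability at least $1/2$, for each fixed $A$. It follows that
\[
\Pr\Bigl(\sup_A|\sqrt{S_A}-\sqrt{m_A}|>z+\sqrt2\Bigr)\le2\Pr\Bigl(\sup_A|\sqrt{S_A}-\sqrt{S'_A}|>z\Bigr).
\]

Swap each example with its copy independently with probability $1/2$. This preserves the joint law. Given the $n$ pairs, $S_A+S'_A$ is fixed, and $S_A-S'_A$ is a Rademacher sum whose squared coefficients total at most $S_A+S'_A$. The event $|\sqrt{S_A}-\sqrt{S'_A}|>z$ implies $|S_A-S'_A|>z\sqrt{S_A+S'_A}$. By Hoeffding's inequality it has conditional probability at most $2e^{-z^2/2}$.

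Put $L=d\ln(e+n/d)$ and $\ell=\ln((t+1)/\delta)$. By Sauer's lemma, each class has at most $\max\{2,2en/d\}^d\le e^{2L}$ traces on $2n$ points. So $\cA$ has at most $2^{16}(2e^{2L})^4$ traces. With $z=7.5\sqrt{L+\ell}$, the probability on the left above is at most
\[
2^{22}e^{8L-28(L+\ell)}\le e^{-4L-2\ell}\le\delta\,(e+n)^{-4}(t+1)^{-2}.
\]
These bounds sum to less than $\delta/2$ over all $n\ge1$ and $t\ge0$. Also $z+\sqrt2\le9\sqrt{L+\ell}$ and $|m_A/n-P_t(A)|\le b_t(n)$. Thus, with probability at least $1-\delta/2$, for all $t$ and $n$,
\begin{equation}\label{eq:conc}
\rho(\hat P_{t,n},P_t)\le9\sqrt{\varphi_t(n)}+\sqrt{b_t(n)} .
\end{equation}

\emph{Choice of window.} Assume~\eqref{eq:conc}, fix $t$, and put $\beta_n=9\sqrt{\varphi_t(n)}$. Let $n_0$ be the largest available $n$ with $b_t(n)\le\beta_n^2$. It exists because $b_t(1)=0$. Since $b_t$ is nondecreasing, $\rho(\hat P_{t,m},P_t)\le2\beta_m$ for all $m\le n_0$. So $n_0$ passes the test of the algorithm, and the selected window has size at least $n_0$. Therefore
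\[
\rho(Q_t,P_t)\le\rho(Q_t,\hat P_{t,n_0})+2\beta_{n_0}\le6\beta_{n_0}.
\]
For $n\le n_0$ we have $\beta_{n_0}^2\le81\varphi_t(n)$. For $n>n_0$ we have $\beta_{n_0}^2\le2\beta_{n_0+1}^2<2b_t(n)$. Hence $\beta_{n_0}^2\le81r_t$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:agree}}
\begin{proof}
Let $q=P(f\ne g)$ and $\pi=\min_yP(Y=y)$. For a class $y$ of positive probability, put $a=P(f=1\mid Y=y)$ and $b=P(g=1\mid Y=y)$. Conditional independence gives
\[
P(f\ne g\mid Y=y)=a(1-b)+b(1-a)\ge2\sqrt{ab(1-a)(1-b)}\ge2\min\{ab,(1-a)(1-b)\}.
\]
So there is a map $s:\{\pm1\}\to\{\pm1\}$ with
\begin{equation}\label{eq:s}
P(f=g=-s(Y))\le q/2,\qquad P(f=g=s(Y))\ge1-3q/2 .
\end{equation}
Let $\pi_s=\min_zP(s(Y)=z)$. This equals $\pi$ if $s$ is a bijection and $0$ if $s$ is constant. In both cases there is a sign $\sigma$ with
\[
P(\sigma s(Y)\ne Y)=\pi-\pi_s=(\sqrt\pi-\sqrt{\pi_s})^2 .
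\]

By~\eqref{eq:s}, $\min_zP(f=g=z)\le\pi_s+q/2$, so $J_P(f,g)\le\sqrt{\pi_s}-\theta\sqrt q$. The pair $(f^*,g^*)$ from Assumption~\ref{a:views}(i) has
\[
J_P(f^*,g^*)\ge\sqrt{(\pi-2\epsilon)_+}-\sqrt{2\epsilon}\ge\sqrt\pi-\sqrt{8\epsilon}.
\]
Since $|J_P-J_Q|\le2\rho$ for every pair and $(f,g)$ maximizes $J_Q$,
\[
(\sqrt\pi-\sqrt{\pi_s})+\theta\sqrt q\le\sqrt{8\epsilon}+4\rho .
\]
Using~\eqref{eq:s} again, the probability that $\sigma f=\sigma g=Y$ fails is at most
\[
(\sqrt\pi-\sqrt{\pi_s})^2+\frac{3q}2\le\frac3{2\theta^2}\bigl(\sqrt{8\epsilon}+4\rho\bigr)^2\le17.5\cdot24\,(\epsilon+\rho^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
For signs $y,z$, define
\[
A_{yz}=\{f=g=y,\ f'=g'=z\},\qquad
s_{yz}=\sqrt{\min\{P(A_{yz},Y=y),\ P'(A_{yz},Y=z)\}} .
\]
Let $U,V\ge0$ be given by $U^2=s_{++}^2+s_{--}^2$ and $V^2=s_{+-}^2+s_{-+}^2$.

\emph{The two overlaps cannot both be large.} Fix $y$ with $P(Y=y)>0$. By conditional independence, $P(A_{yz},Y=y)=P(Y=y)\,p_zq_z$, where
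\[
p_z=P(f=y,f'=z\mid Y=y),\qquad q_z=P(g=y,g'=z\mid Y=y).
\]
Both $p$ and $q$ sum to at most $1$. Cauchy--Schwarz gives $(s_{y+}+s_{y-})^2\le P(Y=y)$, which also holds when $P(Y=y)=0$. The same argument under $P'$ gives $(s_{+z}+s_{-z})^2\le P'(Y=z)$. Summing over $y$ and over $z$ respectively,
\[
U^2+V^2+2\max\{B_1,B_2\}\le1,
\]
where $B_1=s_{++}s_{+-}+s_{-+}s_{--}$ and $B_2=s_{++}s_{-+}+s_{+-}s_{--}$. Expanding the squares shows that
\[
B_1^2+B_2^2=U^2V^2+4s_{++}s_{+-}s_{-+}s_{--}\ge U^2V^2 .
\]
Hence $U^2+V^2+\sqrt2\,UV\le1$, and so
\begin{equation}\label{eq:uv}
\min\{U^2,V^2\}\le\theta .
\end{equation}

\emph{The correct overlap is large.} Consider the laws of $(f,g,f',g',Y)$ under $P$ and $P'$. The sum of their pointwise minima over $\{\pm1\}^5$ is at least $1-D(P,P')\ge\theta+\gamma$. Patterns violating $f=g=Y$ contribute at most $\alpha$, and so do patterns violating $f'=g'=Y$. The two remaining patterns contribute exactly $U^2$. Thus $U^2\ge\theta+\gamma-2\alpha>\theta$, and~\eqref{eq:uv} gives $V^2\le\theta$.

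\emph{Passing to the estimates.} For $A\in\cA$, both $|P(A)-Q(A)|$ and $|P'(A)-Q'(A)|$ are at most $2\rho$. Hence $O(+1)\ge U^2-4\rho$. Moreover,
\[
\sum_yP(A_{y,-y},Y\ne y)\le\alpha,\qquad\sum_yP'(A_{y,-y},Y\ne-y)\le\alpha,
\]
so $O(-1)\le V^2+2\alpha+4\rho$. Therefore $O(+1)-O(-1)\ge\gamma-4\alpha-8\rho>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}
\begin{proof}
Let $\alpha_t=420(\epsilon+\rho_t^2)$. By Assumption~\ref{a:shift}, $\rho_t\le\bar\rho:=54\sqrt c\,\gamma$ and $\alpha_t\le\bar\alpha:=420(c\gamma+\bar\rho^2)$. For a small enough universal $c$, we have $4\bar\alpha+8\bar\rho<\gamma$. In particular $\bar\alpha<1/4$.

Condition on unlabeled data for which the conclusion of Lemma~\ref{lem:window} holds. By Lemma~\ref{lem:agree}, the pair $(f',g')$ found in round $t$ has a sign $\sigma_t^*$ with $P_t(\sigma_t^*f'=\sigma_t^*g'=Y)\ge1-\alpha_t$. It suffices to show that the algorithm always selects $\sigma_t^*$.

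In round $0$, the classifier $\sigma_0^*g'$ has risk at most $1/4$ and does not depend on the labeled sample. The wrong sign can be selected only if this classifier errs on at least half of that sample. By Hoeffding's inequality, this has probability at most $e^{-N_L/8}\le\delta/2$.

Suppose the sign is correct in round $t-1$. Apply Lemma~\ref{lem:sign} to $(f_{t-1},g_{t-1})$ and $(\sigma_t^*f',\sigma_t^*g')$, with parameters $\bar\alpha$ and $\bar\rho$. It shows that $\sigma_t^*$ has the strictly larger score in round $t$. This step is deterministic, so induction covers all rounds with no further loss of probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fuse}}
\begin{proof}
Fix $h\in\cH^{(1)}$, and put
\[
a_i=P(h_i\ne h),\qquad b=P(h_1\ne h_2),\qquad E_i=P(h_i\ne h,\ g\ne Y).
\]
Every $A\in\cA$ satisfies
\[
|Q(A)-P(A)|\le2\rho\sqrt{P(A)}+\rho^2\le P(A)/6+7\rho^2 .
\]
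For $k\in\{g,h_2\}$, the function $\ind\{h_1\ne k\}-\ind\{h\ne k\}$ is the difference of the indicators of two sets in $\cA$ that partition $\{h_1\ne h\}$. Its means under $P$ and $Q$ thus differ by at most $a_1/6+14\rho^2$.

Comparing the minimizer $(h_1,h_2)$ with the pair $(h,h_2)$ gives
\[
Q(h_1\ne g)-Q(h\ne g)\le\tfrac12\bigl[Q(h_1\ne h_2)-Q(h\ne h_2)\bigr].
\]
Consequently $P(h_1\ne g)-P(h\ne g)\le(b-a_2)/2+a_1/4+21\rho^2$. Adding the same inequality with the indices exchanged,
\begin{equation}\label{eq:f1}
\sum_{i=1}^2\bigl[P(h_i\ne g)-P(h\ne g)\bigr]\le b-\frac{a_1+a_2}4+42\rho^2 .
\end{equation}
Replacing $g$ by $Y$ changes $\ind\{h_i\ne g\}-\ind\{h\ne g\}$ only on $\{h_i\ne h,\ g\ne Y\}$, and there by $2$. So
\begin{equation}\label{eq:f2}
R(h_i)-R(h)\le P(h_i\ne g)-P(h\ne g)+2E_i .
\end{equation}
The vote equals $h_1$ where $h_1=h_2$ and equals $g$ elsewhere. Hence
\begin{equation}\label{eq:f3}
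2R(\hat h)=R(h_1)+R(h_2)-b+2P(h_1\ne h_2,\ g\ne Y),
\end{equation}
and the last probability is at most $E_1+E_2$. Combining \eqref{eq:f1}--\eqref{eq:f3},
\[
R(\hat h)-R(h)\le21\rho^2+\sum_{i=1}^2\Bigl(2E_i-\frac{a_i}8\Bigr).
\]
The first claim follows from $E_i\le R(g)$. For the second, note that $\{h_i\ne h\}$ depends only on view 1. Thus
\[
E_i=\sum_yP(h_i\ne h,Y=y)\,P(g\ne y\mid Y=y)\le a_i/16 .
\]
In both cases we finish by taking the infimum over $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Work on the event of Theorem~\ref{thm:track}, where $R_t(g_t)\le420(\epsilon+\rho_t^2)$. Proposition~\ref{prop:fuse} gives
\[
R_t(\hat h_t)\le R_t^*+1701\rho_t^2+1680\epsilon .
\]
Since $\rho_t^2=54^2r_t$, this proves~\eqref{eq:main} for a large enough $C$ if $\epsilon\le\rho_t^2$ or $\pi_t<13440\epsilon$. In the remaining case, $\pi_t>0$ and $R_t(g_t)\le840\epsilon\le\pi_t/16$. Both class-conditional errors of $g_t$ are then at most $1/16$, so the proposition gives $R_t(\hat h_t)\le R_t^*+21\rho_t^2$.
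\end{proof}

\subsection{Proof of Corollary~\ref{cor:static}}
\begin{proof}
Take $\gamma=1/\sqrt2$ and $C\ge2/c$, and note that $r_0=\varphi_0(N_U)$. If $r_0\le c/2$, the first inequality is Theorem~\ref{thm:main}. Otherwise its right side exceeds $1$. Given the unlabeled sample, the algorithm has only two possible outputs, one for each sign. Hoeffding's inequality and a union bound over them give the second inequality with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Let $w\ge1$ be any integer. If $t\ge w$, the examples of the last $w$ rounds give $r_t\le\varphi_T(wN_U)+(w-1)\Delta$. If $t<w$, using all examples gives $r_t\le\varphi_T(N_0)+(w-1)\Delta$. This proves (i).

For (ii), take $w=\lceil c\gamma^2/(2\Delta)\rceil$ and $n=\min\{wN_U,N_0\}$. Then $r_t\le\varphi_T(n)+c\gamma^2/2$, and
\[
n\ge\frac{c\gamma^2}{2c_\gamma}\bigl(d+\ln((T+1)/\delta)\bigr).
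\]
For small enough $c_\gamma$, this makes $\varphi_T(n)\le c\gamma^2/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dep}}
\begin{proof}
Let $\tilde P_t$ be the conditionally independent approximations. They satisfy Assumption~\ref{a:views} with $\epsilon+\eta$, and their shifts are at most $1/\sqrt2-\gamma/2$. Lemma~\ref{lem:window} does not use independence of the views, and it gives $\rho(Q_t,\tilde P_t)\le54\sqrt{r_t}+\sqrt\eta$. Repeat the proofs of Theorems~\ref{thm:track} and~\ref{thm:main} for $\tilde P_t$ with these parameters. In round $0$, the correctly signed classifier has $P_0$-risk at most $\bar\alpha+\eta\le1/4$ once $c$ is reduced, so the labeled sample still selects it.

Returning to $P_t$ changes each risk and class probability by at most $\eta$. If $\epsilon\le\eta$, the rare-class term is $O(\eta)$. Otherwise it is $O(\epsilon)$ and occurs only when $\pi_t<13440(\epsilon+\eta)+\eta=O(\epsilon)$.
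\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
View 1 takes values in $\{\oplus,\ominus\}\cup(\{1,\dots,d\}\times\{1,2,\dots\})$. Its class contains the classifiers that are positive at $\oplus$, negative at $\ominus$, and positive at no more than one point of each row $\{i\}\times\{1,2,\dots\}$. This class has VC dimension $d$. View 2 is $Y$ flipped independently with probability $\epsilon$, and its class contains only the identity.

The views are conditionally independent, and it remains to specify the law of $(X^{(1)},Y)$. Total variation distances can be computed from this law. If a point $x$ has mass $\mu$ and deterministic label $y$, then $\hat h(x,+1)\ne y$ adds at least $\epsilon\mu$ to the risk.

Fix $w\in\{1,\dots,T\}$, and put
\[
n=wN_U,\qquad K=\lfloor T/w\rfloor,\qquad \kappa_1=\frac{d\ln(e+n/d)}n,\qquad \kappa_2=\frac{\ln(K/(4\delta))}n .
\]
For $j=1,2$, we force an excess risk of order $\min\{\kappa_j,w\Delta,1\}$ with probability greater than $\delta$.

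\emph{Step 1: the complexity term.} Let $M=\lceil\Lambda/\min\{\kappa_1,w\Delta,1\}\rceil$, where $\Lambda\ge\max\{e^8,1/\epsilon\}$ is a large constant depending only on $\epsilon$. Under $P_0$, put mass $1/4$ on each of $(\oplus,+1)$ and $(\ominus,-1)$. Put mass $\mu=1/(2dM)$ on each point $(i,j)$ with $j\le M$, with label $-1$.

Draw $I$ uniformly from $\{1,\dots,M\}^d$ and let $G=\{(i,I_i):i\le d\}$. In round $t$, the points of $G$ have label $+1$ with probability $\min\{t/w,1\}$, and nothing else changes. Each shift is at most $1/(2Mw)\le\Delta$. Also $\pi_t\ge1/4$, some classifier on view 1 has risk at most $1/(2M)\le\epsilon$, and $R_w^*=0$.

Let $S=\{(i,j):j\le M,\ \hat h_w((i,j),+1)=+1\}$, and let $E$ be the event $|S\triangle G|\le d/2$. Outside $E$, the risk in round $w$ is at least $\epsilon\mu d/2=\epsilon/(4M)$.

Let $\mathbb P$ be the joint law of $I$, the learner's randomness and the data through round $w$. Let $\mathbb P_0$ be the corresponding law when all data come from $P_0$. Under $\mathbb P_0$, the set $S$ is independent of $I$. Writing $S_i$ for its part in row $i$,
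\[
\mathbb E_0\bigl[M^{|S\cap G|}\bigm|S\bigr]\le\prod_i(1+|S_i|)\le e^{|S|}.
\]
On $E$ we have $|S|\le2d$ and $|S\cap G|\ge d/2$. Markov's inequality gives $\mathbb P_0(E)\le e^{2d}M^{-d/2}\le M^{-d/4}$.

The two laws differ only in the distribution of $X^{(2)}$ given $X^{(1)}\in G$. Under $\mathbb P_0$, both values of $X^{(2)}$ have conditional probability at least $\epsilon$. Hence $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le n\ln(1/\epsilon)/(2M)$. Data processing gives $\mathbb P(E)\ln(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$. With $x=n/d$, we obtain
\[
\mathbb P(E)\le\frac{2x\ln(1/\epsilon)}{M\ln M}+\frac{4\ln2}{\ln M}.
\]
Now $M\ge\Lambda\max\{1,x/\ln(e+x)\}$. Since $\ln(e+x)\le2\sqrt x$ for $x\ge1$, this implies $M^2\ge e+x$ for all $x>0$. Hence $M\ln M\ge\Lambda x/2$, and $\mathbb P(E)\le1/2$ for large $\Lambda$. For some value of $I$, the excess risk is therefore at least $\epsilon\min\{\kappa_1,w\Delta,1\}/(8\Lambda)$ with probability at least $1/2$.

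\emph{Step 2: the confidence term.} Now let $\mu=\min\{\kappa_2/2,w\Delta,\epsilon\}$ and $z_k=(1,k+1)$. Let $\sigma_0=-1$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. In round $kw$, put mass $\mu$ on $(z_k,\sigma_k)$ and split the rest equally between $(\oplus,+1)$ and $(\ominus,-1)$. Interpolate linearly between these rounds, and keep the distribution fixed after round $Kw$. Each shift is at most $\mu/w\le\Delta$. Also $\pi_t\ge1/4$, some classifier on view 1 has risk at most $\mu\le\epsilon$, and $R^*_{kw}=0$.

Condition on the learner's randomness, the signs before $\sigma_k$, and the data through round $(k-1)w$. The point $z_k$ is absent from the next $w$ rounds with probability at least
\[
(1-\mu)^n\ge e^{-2\mu n}\ge4\delta/K .
\]
In that case $\sigma_k$ is still uniform given the data. So $\hat h_{kw}(z_k,+1)\ne\sigma_k$ has conditional probability at least $2\delta/K$. Such a mistake occurs for some $k\le K$ with probability at least $1-e^{-2\delta}>\delta$, and it causes excess risk at least $\epsilon\mu$. The same bound holds for some fixed choice of the signs.

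\emph{Step 3: choosing $w$.} Since $T+1\le2Kw$,
\[
\ln((T+1)/\delta)\le n\kappa_2+\ln(8w)\le n\kappa_2+4n\kappa_1 .
\]
Thus $\varphi_T(n)\le6\max\{\kappa_1,\kappa_2\}$. Steps 1 and 2 force excess risk at least $c'_\epsilon\min\{\varphi_T(wN_U),w\Delta,1\}$ for a constant $c'_\epsilon>0$.

Take the smallest $w$ with $w\Delta\ge\min\{\varphi_T(wN_U),1\}$. It satisfies $w\le T$ because $T\Delta\ge1$. The lower bound becomes $c'_\epsilon\min\{\varphi_T(wN_U),1\}$. If $w>1$, minimality gives
\[
(w-1)\Delta<\varphi_T((w-1)N_U)\le2\varphi_T(wN_U).
\]
In all cases $\Psi\le3\varphi_T(wN_U)$, so the theorem holds with $c_\epsilon=c'_\epsilon/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}
\begin{proof}
(i) Each view takes the three values $(+,+)$, $(+,-)$ and $(-,+)$, with weights $\omega=\sqrt2,\,1,\,1$ respectively. Each class consists of the first coordinate, the second coordinate and the negated second coordinate. Let $Z=(1+\sqrt2)^2+1=4+2\sqrt2$.

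The distribution $P_0$ gives $(x^{(1)},x^{(2)},y)$ mass $\omega(x^{(1)})\omega(x^{(2)})/Z$ if the first coordinates of both views equal $y$, and mass $0$ otherwise. For a sign $\sigma$, define $P_1^\sigma$ in the same way, requiring instead that both second coordinates equal $\sigma y$. All three distributions are noiseless and conditionally independent. In each, the rarer class has mass $1/Z>1/7$.

The distributions $P_0$ and $P_1^+$ share only the atom on which both views are $(+,+)$. It has mass $2/Z$ under each. The distributions $P_0$ and $P_1^-$ share the two atoms on which both views are $(+,-)$ or both are $(-,+)$. These have mass $1/Z$ each under both. Hence
\[
\TV(P_0,P_1^+)=\TV(P_0,P_1^-)=1-2/Z=1/\sqrt2 .
\]
The distributions $P_1^\pm$ have the same input marginal and opposite labels. The learner's output has the same law in both cases, and its two risks sum to $1$.

(ii) Let $K=\lfloor T/w\rfloor$; we may assume $K\ge1$. Each view takes values in $\{0,1\}\times\{\pm1\}$. Each class consists of the four maps $(i,z)\mapsto\tau_iz$ with $\tau\in\{\pm1\}^2$. Let $\sigma_0=1$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs.

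In round $(k-1)w+s$, where $1\le k\le K$ and $0\le s\le w$, draw $Y$ uniformly. Each view independently selects the index $j=k$ with probability $s/w$ and $j=k-1$ otherwise. It then displays $(j\bmod2,\ \sigma_jY)$. The distribution stays fixed after round $Kw$. Every round is balanced, noiseless and conditionally independent, and each shift is at most $2/w\le\Delta$.

Phase $k$ consists of the rounds with $1\le s\le w$. Call it \emph{silent} if the two views select the same index in each of its $wN_U$ examples. Phases are silent independently, each with probability at least $2^{-wN_U}$. So some phase is silent with probability at least $1-\exp(-K2^{-wN_U})$.

Condition on all selected indices, and suppose phase $k$ is silent. Then no example combines an index below $k$ with an index at least $k$. Negate $\sigma_j$ for all $j\ge k$, and negate the hidden label of every example whose indices are at least $k$. This transformation preserves the conditional law, the distribution $P_0$ and all observed data. It reverses the labels of $P_T$, and so sends $R_T(\hat h_T)$ to $1-R_T(\hat h_T)$. The conditional expected risk is therefore $1/2$. The stated bound holds on average over the signs, and hence for some fixed choice of them.
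\end{proof}

\end{document}
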